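# The exact coverage threshold for empirical likelihood in a semiparametric regression model with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate confidence regions can be for the regression coefficients and the response mean of a partially linear model with responses missing at random. The baseline function has Hölder smoothness $s$ on $[0,1]^D$. The complete-case covariate regression, and for the mean also the response probability, have smoothness $r$, where $s,r>0$ and $\kappa=(s+r)/D>1/2$. We assume a design density bounded above and below, overlap, nondegeneracy, and bounded conditional moments of all orders. Among regions that are uniformly first-order equivalent to the usual Wald region, uniform coverage error $O(\epsilon_n)$ is attainable if and only if $n^{2\kappa-1}\epsilon_n\to\infty$. Every attainable rate is reached by a randomized, bias-corrected empirical likelihood. With the numbers of derivatives assumed by Xue and Xue (2011), the thresholds are $n^{-7}$ for the coefficients and $n^{-5}$ for the mean. If the design density may vanish, the worst-case error for the mean is at least $n^{-1-o(1)}$, whatever the smoothness.

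## 1. Introduction

Confidence regions computed after deleting or imputing missing responses are usually justified by a limit theorem. Such a theorem does not say how quickly the coverage approaches its nominal value, or what accuracy is possible. We answer these questions for semiparametric regression.

Let $(X_i,T_i,\delta_i,\delta_iY_i)$, $1\le i\le n$, be i.i.d., with $X_i\in\mathbb R^d$, $T_i\in[0,1]^D$ and

$$Y_i=X_i^T\beta+g(T_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_i,T_i)=0. \tag{1.1}$$

The indicator $\delta_i$ equals one when $Y_i$ is recorded. Responses are missing at random: $P(\delta=1\mid X,T,Y)=p(X,T)$. Write $\theta=EY$ and

$$q(t)=E(\delta\mid T=t),\quad g_1(t)=E(X\mid T=t,\delta=1),\quad g_2(t)=E(Y\mid T=t,\delta=1).$$

Wang, Linton and Härdle [19] and Liang, Wang and Carroll [10] applied Owen's empirical likelihood [15] to this model. For $D=1$, Xue and Xue [20] constructed ratios for $\beta$ and $\theta$ that have chi-squared limits without undersmoothing. They assumed two derivatives of $g$ and $g_1$ and one of $q$, and gave no rate of convergence. Bravo, Escanciano and Van Keilegom [3] obtained Wilks' theorem for general two-step problems. For the missing-data mean and related functionals, first-order efficient estimation is now possible as soon as two smoothness indices add up to more than $D/2$ [11–13,17], and root-$n$ estimation fails below that value [18].

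Less is known beyond first order. With finite-dimensional parameters, Bartlett correction gives coverage error $O(n^{-2})$ [6,7]. Edgeworth expansions exist for particular semiparametric estimators [5,14]. Calonico, Cattaneo and Farrell [4] found minimax coverage errors within a class of local polynomial intervals for a regression function. We know of no published work giving the optimal coverage error for $\beta$ or $\theta$.

To state the problem, put $u=X-g_1(T)$, $A=E(\delta uu^T)$ and

$$\psi_\beta=A^{-1}\delta u\varepsilon,\qquad \psi_\theta=\frac{\delta\varepsilon}{q(T)}+(Eu)^T\psi_\beta+X^T\beta+g(T)-\theta. \tag{1.2}$$

These are the influence functions of the complete-case estimator of $\beta$ in [20] and of the imputation estimator of $\theta$ in [19]. Let the target $\eta$, of dimension $d_0$, be $\beta$, a subvector of $\beta$, or $\theta$. Let $\psi$ be its influence function, $V=E\psi\psi^T$ and $\Psi_n=n^{-1/2}\sum_i\psi_i$. Fix $\alpha\in(0,1)$ and let $x_\alpha$ be the $1-\alpha$ quantile of $\chi^2_{d_0}$.

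A coin toss can give exact coverage, so the competing regions must be restricted. Let $\mathcal P$ be the class of laws satisfying conditions (C1)–(C4) of Appendix A. We call possibly randomized regions $\mathcal C_n$ *standard* if

$$\sup_{P\in\mathcal P}P\big[1\{\eta\in\mathcal C_n\}\ne1\{\Psi_n^TV^{-1}\Psi_n\le x_\alpha\}\big]\to0. \tag{1.3}$$

Their coverage error is

$$\mathrm{Err}(\mathcal C_n)=\sup_{P\in\mathcal P}|P(\eta\in\mathcal C_n)-(1-\alpha)|.$$

In $\mathcal P$, the function $g$ has smoothness $s$ and $g_1$ has smoothness $r$, as does $q$ when $\eta=\theta$. We require $\kappa=(s+r)/D>1/2$. The other conditions are bounds on the density of $T$, on $q$ and on all conditional moments, together with nondegeneracy. Our main result, which combines Theorems 2 and 3, is that

$$\text{standard regions with }\mathrm{Err}(\mathcal C_n)=O(\epsilon_n)\text{ exist}\iff n^{2\kappa-1}\epsilon_n\to\infty. \tag{1.4}$$

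There is no logarithmic gap in (1.4), because of two features of the construction. First, the bias is removed by a multigrid recursion whose finest cells may contain an arbitrarily slowly growing number of observations. Second, the ratio is calibrated from a fixed number of replicates in each of many strata, so that calibration costs only a constant factor in resolution.

Section 2 constructs the ratio and gives its accuracy. Section 3 contains the lower bounds, and Section 4 some concluding remarks. Conditions and proofs are in Appendix A.

## 2. Empirical likelihood for the regression coefficients and the response mean

Fix an integer $m\ge\max(s,r)$, and put $M=16m$ and $R=2(M+2)^M$. Let $L=L_n\to\infty$ with $L\le\log n$, and put $\tau=L^{-1/2}$. Let $j_0$ and $J$ be the largest integers with $N:=2^{j_0D}\le\sqrt n$ and $2^{JD}\le n/L$. The dyadic cubes $I_1,\dots,I_N$ of side $2^{-j_0}$ are called strata.

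We describe the construction for $\vartheta=(\beta^T,\theta)^T$. When the target is not $\theta$, all coordinates belonging to $\theta$, including $\hat w_2$ below, are deleted.

### 2.1. Bias-corrected estimating functions

Cut the sample into consecutive subsamples with independent Poisson sizes. The first is a pilot of mean size $\tau n$. Let $\tilde g_1$ and $\tilde g_2$ be its complete-case averages of $X$ and $Y$ in each stratum, and write $\tilde X=X-\tilde g_1(T)$ and $\tilde Y=Y-\tilde g_2(T)$. The following two steps are then performed $R$ times on fresh subsamples.

*Step 1.* We estimate $w_*=(g_1^T,1/q)^T$. Let $\mathcal V_j$ consist of the functions that are polynomials of degree at most $m$ on each dyadic cube of side $2^{-j}$. Let $K_j(t,t')$ be the kernel of the orthogonal projection onto $\mathcal V_j$ under Lebesgue measure. Visit the levels

$$j_0,\ j_0+1,\dots,J,\ J,\dots,j_0+1,\ j_0,$$

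making $1+J-j$ updates on each visit to level $j$. If update $l$ is made at level $j$, it uses a fresh subsample of mean size $n_l=\tau n(1+J-j)^{-3}$. Starting from $w^{(0)}=0$, set

$$w^{(l)}(t)=w^{(l-1)}(t)+\frac1{c_0n_l}\sum_iK_j(t,T_i)\left\{\binom{\delta_iX_i}{1}-\delta_iw^{(l-1)}(T_i)\right\}, \tag{2.1}$$

where $c_0$ is the constant in (C1). Denote the last iterate by $\hat w=(\hat w_1^T,\hat w_2)^T$.

*Step 2.* Take a main subsample of mean size $n'=\{1-(4R+2)\tau\}n/R$. For each member form the estimating function $S-H\vartheta$, where

$$S=\binom{\delta\{X-\hat w_1(T)\}\tilde Y}{\delta\hat w_2(T)\tilde Y+\tilde g_2(T)},\qquad H=\begin{pmatrix}\delta\{X-\hat w_1(T)\}\tilde X^T&0\\ \{\delta\hat w_2(T)-1\}\tilde X^T&1\end{pmatrix}. \tag{2.2}$$

Regard $(S,H)$ as one vector. For stratum $k$ and replicate $e$, define

$$Z_{ke}=\frac N{n'}\sum_{i:\,T_i\in I_k}(S_i,H_i)+\tau(N/n)^{1/2}\xi_{ke}. \tag{2.3}$$

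The sum runs over the main subsample of replicate $e$, and the $\xi_{ke}$ are independent standard normal vectors. This vanishing perturbation allows for lattice data.

**Remark 1.** The schedule in Step 1 is a stochastic version of the variable V-cycle of numerical analysis [2]. The use of fresh observations to expand an inverse Gram operator comes from higher-order influence functions [11,17]. Their combination gives a bias of order $(L/n)^\kappa$, with no logarithmic factor.

### 2.2. The empirical likelihood ratio

Let $\bar Z_k$ be the average of $Z_{ke}$ over $e$, and $\bar Z$ the overall average. Let $F(S,H)$ consist of the coordinates of $H^{-1}S$ corresponding to $\eta$. Define $\hat\eta=F(\bar Z)$ and the pseudo-values

$$\eta^*_{ke}=\hat\eta+\{R/(R-1)\}^{1/2}F'(\bar Z)(Z_{ke}-\bar Z_k).$$

This rescaling is familiar from stratified sampling [16]. Put $\hat\Sigma=n(NR)^{-2}\sum_{k,e}(\eta^*_{ke}-\hat\eta)(\eta^*_{ke}-\hat\eta)^T$ and

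$$\hat\Lambda(\eta')=-2\max\Big\{\sum_{k,e}\log(NRp_{ke})\ \Big|\ p_{ke}\ge0,\ \sum p_{ke}=1,\ \sum p_{ke}\eta^*_{ke}=\eta'\Big\}.$$

**Theorem 1.** Assume (C1)–(C4). For each fixed $v$, uniformly over $\mathcal P$,

$$\hat\Lambda(\eta+v/\sqrt n)=(\Psi_n-v)^TV^{-1}(\Psi_n-v)+o_P(1).$$

In particular, $\hat\Lambda(\eta)\xrightarrow{D}\chi^2_{d_0}$.

**Remark 2.** For $\theta$, the statistic of [20] weights $\delta\varepsilon$ by $1/p(X,T)$. The weight in (1.2) is the complete-case least squares projection of $1/p$ onto the partially linear functions. Under homoscedasticity, our asymptotic variance is therefore no larger than that in [20, Theorem 10].

### 2.3. Calibration

In this subsection expectations are conditional on the pilot. Put $U_{ke}=(n/N)^{1/2}(Z_{ke}-EZ_{ke})$. A *product moment* is a number

$$N^{-1}\sum_k\prod_iE\,U_{k1}^{\mathbf j_i},$$

where the $\mathbf j_i$ are nonzero multi-indices. Its degree is $\sum_i|\mathbf j_i|$.

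A product moment of degree at most $R/2$ has an unbiased estimator. Replace each factor $E(U_{k1}^{(c_1)}\cdots U_{k1}^{(c_\gamma)})$, where superscripts denote coordinates, by $\prod_{i=1}^\gamma(U_{ke_0}-U_{ke_i})^{(c_i)}$. Take $e_0,\dots,e_\gamma$ distinct, and use disjoint sets of replicates for different factors. These differences are observable.

Let $\mathbf m$ list $N/\sqrt n$, $z_0=E\bar Z$ and the product moments of degree at most $R/2$. Let $\hat{\mathbf m}$ list $N/\sqrt n$, $\bar Z$ and the estimators just described. With $\nu=N^{-1/2}$, define

$$\hat a=\sum_{j=1}^{M-1}\nu^ja_j(\hat{\mathbf m}),\qquad \hat b=\sum_{j=1}^{M-1}\nu^jb_j(\hat{\mathbf m}),$$

$$\hat{\mathcal C}_n=\{\eta':\hat\Lambda(\eta'-n^{-1/2}\hat\Sigma^{1/2}\hat b)\le x_\alpha+\hat a\}. \tag{2.4}$$

The scalar functions $a_j$ and vector functions $b_j$ are given by the finite recursion (A.11). They depend on neither $n$ nor $P$. Thus (2.4) is a translated empirical likelihood region with an adjusted critical value. Location adjustment of empirical likelihood is due to Hall [8], and correcting an Edgeworth expansion term by term is classical [9].

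If the subsamples require more than $n$ observations, or another step is undefined, set $\hat\Lambda=0$ and $\hat{\mathcal C}_n=\mathbb R^{d_0}$.

**Theorem 2.** Assume (C1)–(C4). The regions $\hat{\mathcal C}_n$ are standard, and

$$\mathrm{Err}(\hat{\mathcal C}_n)=O(L_n^{2\kappa}n^{1-2\kappa}).$$

The construction uses $s$ and $r$ only through the upper bound $m$.

## 3. Lower bounds for the coverage error

### 3.1. The threshold

The sequence $L_n$ in Theorem 2 may diverge as slowly as we please. No standard region removes it.

**Theorem 3.** For the class $\mathcal P$ defined by (C1)–(C4), every standard sequence of regions satisfies

$$n^{2\kappa-1}\mathrm{Err}(\mathcal C_n)\to\infty.$$

This proves necessity in (1.4). For sufficiency, take $L_n=\min\{\log n,(n^{2\kappa-1}\epsilon_n)^{1/(2\kappa)}\}$ in Theorem 2.

**Remark 3.** The derivatives assumed in [20] correspond to $D=1$ and $s=2$, with $r=2$ for $\beta$ and $r=1$ for $\theta$. Under (C1)–(C4), the thresholds are then $n^{-7}$ and $n^{-5}$, respectively.

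### 3.2. Design densities that may vanish

For the mean, the lower bound on the design density cannot be dropped when $\kappa>1$. Let $\eta=\theta$. Define $\mathcal P'$ as $\mathcal P$ without that lower bound, the other conditions referring to suitable versions of the conditional expectations.

**Theorem 4.** Suppose that the probability in (1.3) tends to zero at each fixed $P\in\mathcal P'$. Then, for some $C$ and all large $n$,

$$\sup_{P\in\mathcal P'}|P(\theta\in\mathcal C_n)-(1-\alpha)|\ge n^{-1}\exp(-C\log n/\log\log n).$$

Hence no such region has the Bartlett accuracy $O(n^{-2})$ uniformly over $\mathcal P'$, however large $s$ and $r$ are.

## 4. Concluding remarks

The chi-squared limits for $\beta$ and $\theta$ in [20] can be strengthened, for a different ratio, to the best possible rate of coverage. No smoothness is needed for the design density or for $p(x,t)$ as a function of $x$. In exchange, we assume more moments than [20] and use randomization.

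The results are asymptotic. The constant $R$ is very large, and we do not propose (2.4) for moderate samples. Our criterion counts overcoverage as error, so the lower bounds do not exclude conservative regions. We have not treated the baseline function, and we do not claim that the bound in Theorem 4 is attained.

## Appendix A

Let $\mathcal H(s)$ consist of the functions on $[0,1]^D$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $c_0$, those of highest order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $c_0$. Fix $s,r>0$ with $s+r>D/2$. Fix constants $c_0\ge4$ and $c_\gamma\ge d^{\gamma/2}+E|N(0,1)|^\gamma$ for $\gamma=1,2,\dots$.

**(C1)** $T$ has a density $f$ with $c_0^{-1}\le f\le c_0$, and $q\ge c_0^{-1}$.

**(C2)** $|\beta|\le c_0$, $g\in\mathcal H(s)$, and the components of $g_1$ lie in $\mathcal H(r)$. If $\eta=\theta$, then also $q\in\mathcal H(r)$.

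**(C3)** $E(|X|^\gamma+|\varepsilon|^\gamma\mid T)\le c_\gamma$ for every $\gamma\ge1$.

**(C4)** $A\succeq c_0^{-1}I$ and $E(\varepsilon^2\mid X,T)\ge c_0^{-1}$.

All constants and limits below are uniform over $\mathcal P$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. We write $\|\cdot\|_\gamma$ for the $L^\gamma$ norm of a random variable, $h=2^{-J}$, $\mu=qf$ and $\langle v,v'\rangle=\int vv'\mu$.

The mean subsample sizes add up to at most $(1-\tau)n$, so the total size exceeds $n$ with negligible probability. We may therefore extend the data to an infinite sequence and treat the subsamples as independent Poisson processes.

We use Rosenthal's inequality in its Poisson form. For a process $\{O_i\}$ with finite intensity measure $\pi$, and $\gamma\ge2$,

$$E\Big|\sum_i\phi(O_i)-\int\phi\,d\pi\Big|^\gamma\le C_\gamma\Big\{\Big(\int|\phi|^2d\pi\Big)^{\gamma/2}+\int|\phi|^\gamma d\pi\Big\}. \tag{A.1}$$

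**Lemma 1.** Assume (C1)–(C3), and let $\gamma\ge2$.

(a) If $v\in\mathcal V_{j_0}$ and $\|v\|_\infty\le C$, then $|\langle E\hat w-w_*,g-v\rangle|\le C'h^{s+r}$.

(b) $\sup_t\|\hat w(t)-w_*(t)\|_\gamma\to0$.

(c) If a bounded function $v$ vanishes outside a union $I$ of strata, of volume $|I|$, then

$$\|\langle\hat w-E\hat w,v\rangle\|_\gamma\le C\|v\|_\infty(|I|/n)^{1/2}(\log n)^4.$$

**Proof.** Let $\mathsf P_j$ be the projection onto $\mathcal V_j$ for $\langle\cdot,\cdot\rangle$, and put $\mathsf Q_j=1-\mathsf P_j$. Define $\mathsf G_jv=v-c_0^{-1}K_j(\mu v)$. This operator is self-adjoint for $\langle\cdot,\cdot\rangle$ and acts separately on each cube of level $j$. It is the identity on the range of $\mathsf Q_j$. On $\mathcal V_j$ its spectrum lies in $[0,\rho]$, where $\rho=1-c_0^{-3}$. Equivalence of norms for polynomials on a cube gives

$$\mathsf G_j^i=\mathsf Q_j+\mathsf G_j^i\mathsf P_j,\qquad\|\mathsf Q_j\|_{\infty\to\infty}\le C,\qquad\|\mathsf G_j^i\mathsf P_j\|_{\infty\to\infty}\le C\rho^i. \tag{A.2}$$

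Let $\Phi$ be the product of the operators for any run of consecutive updates. Group its factors by visits and expand using (A.2). The norms of the terms $\mathsf G_j^i\mathsf P_j$ have bounded sum, since $i=1+J-j$ except in the first and last groups. Any product of $\mathsf Q$'s equals a single $\mathsf Q_j$, because the spaces are nested. Thus

$$\|\Phi\|_{\infty\to\infty}\le C\prod(1+C\|\mathsf G_j^i\mathsf P_j\|_{\infty\to\infty})\le C'. \tag{A.3}$$

The same bound holds for the adjoint $\Phi^*$.

Update (2.1) reads

$$w^{(l)}-w_*=\mathsf G_j(w^{(l-1)}-w_*)+\zeta_l,$$

where $\zeta_l$ is a compensated Poisson sum given the earlier subsamples. Let $\Pi_j$ be the product of the operators in the first half of the schedule, up to and including level $j$. The schedule is symmetric, so

$$w_*-E\hat w=\Pi_J^*\Pi_Jw_*. \tag{A.4}$$

Since $\Pi_{j-1}v-v\in\mathcal V_j$, we have

$$\Pi_jv=\mathsf Q_jv+\mathsf G_j^{1+J-j}\mathsf P_j\Pi_{j-1}v.$$

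Suppose that $v$ is bounded and $\|\mathsf Q_jv\|_\infty\le C2^{-js}$ for $j\ge j_0$. Iteration, with $i_*=J-j_0+1\asymp\log n$, gives

$$\|\Pi_Jv\|_\infty\le h^s\sum_{i\ge0}C^{i+1}2^{is}\rho^{i(i+1)/2}+C^{i_*}\rho^{i_*(i_*+1)/2}\|v\|_\infty\le C'h^s.$$

By Taylor approximation this applies to the function $g-v$ in (a). In the same way, $\|\Pi_Jw_*\|_\infty\le Ch^r$. By (A.4), the quantity in (a) is $|\langle\Pi_Jw_*,\Pi_J(g-v)\rangle|$, which proves (a). Also $\|E\hat w-w_*\|_\infty\le Ch^r$.

Next, $w^{(l)}-Ew^{(l)}$ is a sum of terms $\Phi\zeta_{l'}$ with $l'\le l$. A linear functional of $\Phi\zeta_l$ is the compensated version of the sum in (2.1), with $K_j(t,\cdot)$ replaced by a deterministic function $\phi$. Suppose that $\int|\phi|\le A_1$ and $\|\phi\|_\infty\le A_\infty\le Cn_lA_1$. Then (A.1) and Minkowski's inequality bound the $L^\gamma$ norm of the functional by

$$C(A_1A_\infty/n_l)^{1/2}(1+M_{l-1}),\qquad M_l=\max_{l'\le l}\sup_t\|w^{(l')}(t)\|_\gamma. \tag{A.5}$$

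For evaluation at $t$, we have $\phi(t')=[\Phi K_j(\cdot,t')](t)$. By (A.3) we can take $A_\infty=C2^{jD}$. We can take $A_1=C$, because $\int|\phi|=\sup_{|v|\le1}|(\Phi K_jv)(t)|$. Moreover,

$$\sum_l(2^{j_lD}/n_l)^{1/2}\le C(\tau L)^{-1/2}\sum_{i\ge0}(1+i)^{5/2}2^{-iD/2}\le CL^{-1/4},$$

where $j_l$ is the level of update $l$. Hence $M_l\le C+CL^{-1/4}(1+M_{l-1})$. The $M_l$ are therefore bounded, and $\sup_t\|\hat w(t)-E\hat w(t)\|_\gamma\le CL^{-1/4}$. This proves (b).

For (c), $\phi=K_j(\mu\Phi^*v)$ vanishes outside $I$ and is bounded by $C\|v\|_\infty$. Apply (A.5) and $\sum_ln_l^{-1/2}\le Cn^{-1/2}(\log n)^4$. ∎

Call the pilot *good* if $\|\tilde g_1-g_1\|_\infty+\|\tilde g_2-g_2\|_\infty\le n^{-c}$, for a sufficiently small fixed $c>0$. A stratum has diameter $O(n^{-1/(2D)})$ and an expected number of complete pilot cases of order $\tau\sqrt n$. Both $g_1$ and $g_2=g_1^T\beta+g$ are Hölder. So (A.1), Markov's inequality and a union bound show that the pilot is good except with negligible probability.

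Given a good pilot, put

$$W_0=\sqrt n(\bar Z-z_0),\qquad\Sigma=\operatorname{var}\{F'(z_0)W_0\},\qquad B=\Sigma^{-1/2}\sqrt n\{F(z_0)-\eta\}.$$

**Lemma 2.** Assume (C1)–(C4). Statements (a) and (b) hold conditionally on the pilot, uniformly over good pilots.

(a) The $U_{ke}$ are independent, identically distributed in $e$, and have bounded moments of every order.

(b) The $H$-part of $z_0$ has bounded inverse, $\Sigma-V\to0$, $V\succeq cI$, and $|B|^2\le CL^{2\kappa}n^{1-2\kappa}$.

(c) Unconditionally, $\sqrt n(\hat\eta-\eta)=\Psi_n+o_P(1)$.

**Proof.** The restriction of $\hat w$ to a stratum uses only observations in that stratum. This gives independence.

Given $\hat w$, split $U_{ke}$ into a compensated Poisson sum, its conditional mean, and $\tau\xi_{ke}$. The first part has bounded moments by (A.1), (C3) and Lemma 1(b). The nonzero coordinates of the second are, up to sign, coordinates of

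$$(nN)^{1/2}\langle\hat w-E\hat w,(g_i-\tilde g_i)1_{I_k}\rangle,\qquad i=1,2.$$

These tend to zero in every $L^\gamma$ by Lemma 1(c). This proves (a).

By Lemma 1(b), the $H$-part of $z_0$ differs by $o(1)$ from

$$H_0=\begin{pmatrix}A&0\\-(Eu)^T&1\end{pmatrix}.$$

With $\tilde g=\tilde g_2-\tilde g_1^T\beta$,

$$S-H\vartheta=\binom{\delta(X-\hat w_1)(\varepsilon+g-\tilde g)}{\delta\hat w_2(\varepsilon+g-\tilde g)+X^T\beta+\tilde g-\theta},\qquad E(S-H\vartheta\mid\hat w)=\binom{\langle g_1-\hat w_1,g-\tilde g\rangle}{\langle\hat w_2-1/q,g-\tilde g\rangle}.$$

By Lemma 1(a) and (c), this conditional mean has expectation $O(h^{s+r})$ and variance $o(1/n)$. In particular, $F(z_0)-\eta=O(h^{s+r})=O\{(L/n)^\kappa\}=o(n^{-1/2})$.

Let $\psi_\vartheta=(\psi_\beta^T,\psi_\theta)^T$. By Lemma 1(b), $S-H\vartheta-H_0\psi_\vartheta\to0$ in $L^2$. Writing $\bar Z=(\bar S,\bar H)$, we obtain

$$\sqrt n(\bar S-\bar H\vartheta)=\frac{\sqrt n}{Rn'}\sum_{\rm main}H_0\psi_{\vartheta,i}+o_{L^2}(1).$$

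It follows that $F'(z_0)W_0=\sqrt n(Rn')^{-1}\sum_{\rm main}\psi_i+o_{L^2}(1)$. Since $Rn'/n\to1$, we get $\Sigma-V\to0$. The main subsamples contain $n\{1-o_P(1)\}$ indices, chosen independently of the data, which gives (c).

Finally, $E\psi_\beta\psi_\beta^T\succeq A^{-1}/c_0$. The coefficient of $\varepsilon$ in $\psi_\theta$ has mean one, so $E\psi_\theta^2\ge1/c_0$. ∎

The matrix $\Sigma$ is a function of $\mathbf m$. Let $\mathcal O$ be the open set of values of $\mathbf m$ at which the $H$-part is invertible and $\Sigma$ is positive definite. By Lemma 2, the true $\mathbf m$ stays in a compact subset of $\mathcal O$. In the next lemma, $\mathbf m$ is extended by product moments of higher degree where necessary. Let $f_\alpha$ be the $\chi^2_{d_0}$ density at $x_\alpha$.

**Lemma 3.** Assume (C1)–(C4), and use any smooth functions $a_j,b_j$ on $\mathcal O$ in (2.4). Given a good pilot,

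$$P(\eta\in\hat{\mathcal C}_n)=1-\alpha+\sum_{j=1}^{M-1}\nu^j\{\mathcal A_j(\mathbf m)+B^T\mathcal B_j(\mathbf m)\}+O(\nu^M+|B|^2). \tag{A.6}$$

The coefficient functions are smooth, do not depend on $n$ or $P$, and satisfy

$$\mathcal A_j=\mathcal A_j^0+f_\alpha a_j,\qquad\mathcal B_j=\mathcal B_j^0-\frac{2x_\alpha f_\alpha}{d_0}b_j. \tag{A.7}$$

Here $\mathcal A_j^0,\mathcal B_j^0$ are determined by the corrections of index less than $j$. If those corrections use product moments of degree at most $\gamma$, where $\gamma\ge j+2$, then $\mathcal A_j^0,\mathcal B_j^0$ use degree at most $(j+2)\gamma$.

**Proof.** We follow the smooth-function method of [1,9], allowing for a covariance matrix that degenerates slowly. The symbol $\tilde O$ hides powers of $\log N$.

*Step 1: an Edgeworth expansion.* Let $V_k$ list the monomials in $U_k=(U_{k1},\dots,U_{kR})$ of degrees $1,\dots,R$, and put

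$$W=\nu\sum_k(V_k-EV_k),\qquad\Omega=\operatorname{var}W.$$

The vector $W_0$ is a linear function of $W$. The cumulants of $V_k$, averaged over $k$, are linear combinations of product moments.

For a real polynomial $Q$ of degree at most $R$, let $\|Q\|$ be the Euclidean norm of its nonconstant coefficients. For a standard normal vector $\xi$,

$$|E\exp\{iQ(\xi)\}|\le1-c\min(1,\|Q\|^2).$$

For small $\|Q\|$, this holds because the monomials of $\xi$ have nonsingular covariance. For other $Q$ it is Cramér's condition. That condition holds because some convolution power of the law of these monomials has an absolutely continuous component [1, Lemma 2.2].

Now $U_k=U_k'+\tau\xi_k$ with independent summands, and $|U_k'|\le C$ with probability at least $1/2$. For $|y|\le C$ we have $\|Q(y+\tau\,\cdot)\|\ge c\tau^R\|Q\|$. Therefore

$$\Omega\succeq c\tau^{2R}I,\qquad|E\exp(iz^TW)|\le\exp\{-c\min(N,\tau^{2R}|z|^2)\}.$$

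The second bound is negligible for $|z|>(\log N)^{R+1}$. For smaller $|z|$, Taylor expansion of the logarithms of the characteristic functions gives

$$E\exp(iz^TW)=\exp(-z^T\Omega z/2)\sum_{j=0}^M\nu^jP_j(iz)+\tilde O(\nu^{M+1}).$$

Here $P_0=1$, and $P_j$ is the usual Edgeworth polynomial in the averaged cumulants of order at most $j+2$. Let $\mathfrak e$ be the signed density whose Fourier transform is the main term.

Put $W'=W+\nu^{M+1}\xi$, with an independent standard normal $\xi$. By Fourier inversion, the density of $W'$ differs from $\mathfrak e$ by $\tilde O(\nu^{M+1})$ uniformly. Both integrate to one, and $|\mathfrak e|$ has negligible mass outside the ball of radius $\log N$. Their $L^1$ distance is thus $O(\nu^M)$.

*Step 2: expansion of the statistic.* Let $o_{ke}$ be the pseudo-values standardized to have sample mean zero and sample covariance $I$. Except with negligible probability, $\max|o_{ke}|\le N^{1/4}$ and their sample moments of any fixed order are bounded. By duality,

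$$\hat\Lambda(\eta')=NR\,\mathcal I\big\{(NR)^{-1/2}\hat\Sigma^{-1/2}\sqrt n(\hat\eta-\eta')\big\},\qquad\mathcal I(y)=\sup_\lambda\frac2{NR}\sum_{k,e}\log\{1+\lambda^T(o_{ke}+y)\}.$$

For $|\lambda|,|y|\le cN^{-1/4}$, the concave objective has bounded derivatives of each fixed order. At the origin its gradient in $\lambda$ vanishes and its Hessian in $\lambda$ is $-2I$. The implicit function theorem gives, for $|y|\le c'N^{-1/4}$,

$$\mathcal I(y)=|y|^2+\sum_{j=3}^{M+2}\mathcal I_j(y)+O(|y|^{M+3}). \tag{A.8}$$

Each $\mathcal I_j$ is homogeneous of degree $j$, with coefficients polynomial in the sample moments of order at most $j$.

An average over $k$ of a polynomial in $U_k$ of degree at most $R$ equals a linear combination of product moments plus $\nu$ times a linear function of $W$. Also $\bar Z=z_0+(N/\sqrt n)\nu^2W_0$. Put $\omega=\Sigma^{-1/2}F'(z_0)W_0=:\Gamma W$, so that $\Gamma\Omega\Gamma^T=I$. Taylor expansion in $\nu$ shows that, with probability $1-O(\nu^M)$,

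$$\hat\Lambda(\eta-n^{-1/2}\hat\Sigma^{1/2}\hat b)-\hat a=|\omega|^2+\Delta(W,B,\nu)+O(\nu^M). \tag{A.9}$$

The function $\Delta$ is a polynomial with coefficients smooth in $\mathbf m$, and $\Delta(W,B,0)=2B^T\omega+|B|^2$. Replacing $W$ by $W'$ is absorbed in the remainder. Up to $O(\nu^M)$, the coverage therefore lies between the values at $x=x_\alpha\pm C\nu^M$ of

$$\int1\{|\omega|^2+\Delta\le x\}\,\mathfrak e\,dW.$$

*Step 3: expansion of the integral.* Multiply $\mathfrak e$ by a smooth cutoff that equals one for $|W|\le\log N$ and zero for $|W|\ge2\log N$. By Lemma 2(b) and $\kappa>1/2$, the function $\Delta$ and its derivatives in $W$ are $O(N^{-c})$ on the support.

For smooth $\phi$ with this support and $0\le\lambda\le1$, put

$$\mathcal J(\lambda,x;\phi)=\int1\{|\omega|^2+\lambda\Delta\le x\}\phi\,dW.$$

Near the level $x_\alpha$, the function $|\omega|^2+\lambda\Delta$ can replace $|\omega|$ as a coordinate. Hence $\mathcal J$ is smooth there, and

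$$\partial_\lambda\mathcal J(\lambda,x;\phi)=-\partial_x\mathcal J(\lambda,x;\Delta\phi),\qquad\partial_x^i\mathcal J=\tilde O(\|\phi\|_{C^i}).$$

The derivatives of $\mathfrak e$ are $\tilde O(1)$. Taylor's formula in $\lambda$, to a sufficiently large fixed order $i_0\ge M$, now gives

$$\int1\{|\omega|^2+\Delta\le x\}\mathfrak e=\sum_{i=0}^{i_0}\frac{(-\partial_x)^i}{i!}\int1\{|\omega|^2\le x\}\Delta^i\mathfrak e+O(\nu^M). \tag{A.10}$$

The cutoff has been removed with negligible error.

For a polynomial $Q$, the $\omega$-marginal of $Q\mathfrak e$ has Fourier transform, at $y$,

$$Q(-i\partial_z)\Big[\exp(-z^T\Omega z/2)\sum_j\nu^jP_j(iz)\Big]_{z=\Gamma^Ty}.$$

This is $\exp(-|y|^2/2)$ times a polynomial whose coefficients do not involve $\Omega^{-1}$. The sum in (A.10) is consequently a polynomial in $(B,\nu)$ with coefficients smooth in $(\mathbf m,x)$. In particular, these coefficients are bounded, without logarithmic factors.

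At $\nu=0$ and $x=x_\alpha$, the constant term is $1-\alpha$ and the term linear in $B$ vanishes by symmetry. Collecting terms proves (A.6).

*Step 4: dependence on the corrections.* The pair $(a_j,b_j)$ first enters $\Delta$ through the term

$$\nu^j\{2(\omega+B)^Tb_j(\mathbf m)-a_j(\mathbf m)\}.$$

By (A.10), its contribution to the coefficient of $\nu^j$ agrees, to first order in $B$, with

$$-\partial_xE\big[1\{|\xi+B|^2\le x\}\{2(\xi+B)^Tb_j-a_j\}\big]_{x=x_\alpha}=f_\alpha a_j-\frac{2x_\alpha f_\alpha}{d_0}B^Tb_j+O(|B|^2).$$

This proves (A.7). The remaining terms of order $\nu^j$ involve monomials of degree at most $\gamma$ and their cumulants of order at most $j+2$. This gives the degree bound. ∎

**Proof of Theorem 1.** Lemma 2 gives $\hat\Sigma=V+o_P(1)$ and $\sqrt n(\hat\eta-\eta)=\Psi_n+o_P(1)$. Insert these in (A.8). The central limit theorem for $\Psi_n$ is uniform, because $\psi$ has bounded third moments and $V\succeq cI$. ∎

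**Proof of Theorem 2.** For $j=1,\dots,M-1$ in turn, define

$$a_j=-\mathcal A_j^0/f_\alpha,\qquad b_j=d_0\mathcal B_j^0/(2x_\alpha f_\alpha). \tag{A.11}$$

By the degree bound in Lemma 3, these functions use product moments of degree at most

$$(M+2)\prod_{j=1}^{M-1}(j+2)\le R/2.$$

They can therefore be evaluated at $\hat{\mathbf m}$.

By (A.7), the sum in (A.6) vanishes. We have $\nu^M=O(n^{-4m})=O(n^{1-2\kappa})$, and Lemma 2(b) bounds $|B|^2$. Averaging over the pilot proves the rate. Since $\hat a$ and $\hat b$ are $O_P(\nu)$, the argument for Theorem 1 also gives (1.3). ∎

**Proof of Theorem 3.** We use mixtures over random signs, as in [18], and extend their likelihood analytically in the correlation of the signs.

*Step 1: the laws.* In this proof $L$ is a fixed large number. Partition $[0,1]^D$ into an even number of cubes of side $h$, where now $h^D\sim L/n$. Divide the cubes into two equal families.

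Fix a nonzero smooth function $\varphi$, compactly supported in $(0,1)^D$, with $|\varphi|\le1$ and $\int\varphi=0$. Let $\varphi_k$ be its copy on cube $k$. For signs $\lambda_k,\lambda_k'$, put

$$\zeta=ch^r\sum_k\lambda_k\varphi_k,\qquad\zeta'=ch^s\sum_k\lambda_k'\varphi_k,\qquad v_n=c^2\sqrt n\,h^{s+r}\int\varphi^2.$$

The small constant $c$ does not depend on $L$, and $v_n\to0$.

Take $\beta=0$, $g=\zeta'+t$ for a constant $t$, independent $N(0,1)$ errors, and $P(\delta=1)=1/2$. Given $(T,\delta)$, the coordinates of $X$ are independent signs. There are two cases.

- If $\eta$ is $\beta$ or a subvector of it, assume that it contains $\beta_1$. Let $T$ be uniform and independent of $\delta$. Give the first coordinate of $X$ conditional mean $\zeta(T)$, and the others mean zero. Take $t=0$.
- If $\eta=\theta$, give every coordinate of $X$ conditional mean zero. Let $T$ be uniform given $\delta=1$, and have density $1+\zeta$ given $\delta=0$. Then $q=1/(2+\zeta)$ and $\theta=t+\frac12\int\zeta\zeta'$.

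For small $c$ and $t$, these laws belong to $\mathcal P$.

For $\rho_1,\rho_2\in\{-1,1\}$, draw the $\lambda_k$ independently and uniformly, and set $\lambda_k'=\rho_i\lambda_k$ in family $i$. Put $v_i=\rho_iv_n$ and, in the second case, $t=-(v_1+v_2)/(4\sqrt n)$. Every law in these four mixtures has $\eta=0$.

Let $E_0$ refer to the mixture in which all signs are independent and $t=0$.

*Step 2: an analytic likelihood ratio.* Write $Y=Y'+Y''$, where $Y'=\zeta'(T)+\varepsilon'$, $Y''=t+\varepsilon''$, and $\varepsilon',\varepsilon''$ are independent $N(0,1/2)$. Enlarge the data to include $\delta Y'$ and $Y''$.

Under $E_0$, the likelihood factorizes over the signs, so they are independent a posteriori. Let $\ell_k=E_0(\lambda_k\lambda_k'\mid\text{data})$, and let $i(k)$ be the family of cube $k$. The likelihood ratio of each of the four mixtures is

$$\mathcal L(v)=\prod_k(1+v_{i(k)}\ell_k/v_n)\cdot\exp\Big(2t\sum_iY_i''-nt^2\Big).$$

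Use this formula, with the same dependence of $t$ on $v$, for all $v\in\mathbb C^2$.

Let $N_k$ be the number of observations in cube $k$. The counts are independent of the signs. Given the counts, the cubes are independent and $\ell_k$ is centered. The posterior mean of $\lambda_k$ is at most $Ch^rN_k$ in absolute value. That of $\lambda_k'$ is $\tanh\{2ch^s\sum_i\delta_i\varphi_k(T_i)Y_i'\}$. Hence

$$E_0(|\ell_k/v_n|^\gamma\mid\text{counts})\le Cn^{-\gamma/2}N_k^{2\gamma},\qquad\gamma=2,4. \tag{A.12}$$

For $|v_1|,|v_2|\le1$, it follows that

$$E_0|\mathcal L(v)|^2\le\exp(2n|t|^2)\,E\prod_k(1+CN_k^4/n)\le C_L. \tag{A.13}$$

To see the last inequality, note that the product increases with the counts. Replacing the sample size by a Poisson variable of mean $2n$ therefore costs at most a factor two, and it makes the counts independent.

Thus $\mathcal H_n(v)=E_0[1\{0\in\mathcal C_n\}\mathcal L(v)]$ is analytic, and is bounded on the unit polydisc uniformly in $n$. Cauchy's estimates give

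$$4\,\mathrm{Err}(\mathcal C_n)\ge\Big|\sum_{\rho_1,\rho_2}\rho_1\rho_2\mathcal H_n(\rho_1v_n,\rho_2v_n)\Big|=4v_n^2|\partial_1\partial_2\mathcal H_n(0)|+O(v_n^4). \tag{A.14}$$

*Step 3: the second derivative.* Put $G_i=\partial_i\mathcal L(0)$. Direct differentiation gives

$$\partial_1\partial_2\mathcal L(0)=G_1G_2-E_0G_1G_2.$$

This variable is bounded in $L^2$ by (A.13).

In the first case, let $\Xi$ be the relevant subvector of $2n^{-1/2}\sum\delta_iX_iY_i$. In the second, let $\Xi=2n^{-1/2}\sum\delta_iY_i$. Each $n$-sample law in the mixture $E_0$ is within $O(v_n)$ in total variation of one with $\eta=0$, obtained by adjusting $t$. Under the latter law, $V\to2I$, and $\Xi-\Psi_n$ has mean $O(v_n)$ and variance $o(1)$. By (1.3) and the Cauchy–Schwarz inequality,

$$\partial_1\partial_2\mathcal H_n(0)=E_0\big[1\{|\Xi|^2\le2x_\alpha\}(G_1G_2-E_0G_1G_2)\big]+o(1). \tag{A.15}$$

Given the counts, $(\Xi,G_1,G_2)$ is a sum of independent centered contributions from the cubes. By (A.12), its conditional covariance is tight and the sum of their fourth moments is $O_P(1/n)$. Every subsequential limit is therefore a mixture of centered normal laws.

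In each component of the mixture, $\operatorname{var}\Xi=2I$, and $\operatorname{cov}(G_1,G_2)$ equals the constant $E_0G_1G_2$. Also $\operatorname{cov}(\Xi,G_i)=\mathbf c$ for $i=1,2$, where $\mathbf c$ is as follows.

- In the first case, $E_0(\Xi\ell_k\mid\text{counts})=E_0(\Xi\lambda_k\lambda_k'\mid\text{counts})$ has first coordinate $N_kv_n/n$ and other coordinates zero. So $\mathbf c=(1/2,0,\dots,0)^T$.
- In the second case, only the term $-(2\sqrt n)^{-1}\sum Y_i''$ of $G_i$ contributes, and $\mathbf c=-1/4$.

By uniform integrability and Gaussian regression on $\Xi$, the right side of (A.15) converges to

$$\tfrac12|\mathbf c|^2E[1\{|\xi|^2\le x_\alpha\}(\xi_1^2-1)]=-|\mathbf c|^2x_\alpha f_\alpha/d_0.$$

This limit is nonzero and does not depend on $L$. Now (A.14) yields

$$\liminf_n n^{2\kappa-1}\mathrm{Err}(\mathcal C_n)\ge c'L^{2\kappa},$$

with $c'>0$ independent of $L$. Let $L\to\infty$. ∎

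**Proof of Theorem 4.** Let $E_1$ and $E_2$ be the parts of the cube where the first coordinate is at most $1/2$ and at least $3/4$, respectively. Throughout, $X$ is an independent vector of symmetric signs, $\beta=0$, and the errors are standard normal. Under $P_0$, let $T$ be uniform on $E_1$, $q=1/2$ and $g=0$.

Fix a small $\lambda>0$ and modify $P_0$ as follows. With probability $\lambda/n$, draw an incomplete case uniformly from $E_2$. With probability $\lambda z/n$, draw a complete case there. Otherwise draw $(T,\delta)$ as under $P_0$. Put

$$g=t+y\chi,\qquad t=-y\lambda(1+z)/n,$$

where $\chi$ is smooth, zero on $E_1$ and one on $E_2$. Then $\theta=0$. For a small $c>0$, these laws belong to $\mathcal P'$ whenever $|y|\le c$ and $z\in[1,1+c]$.

Let $\Theta(z,y)$ be the probability that $0\in\mathcal C_n$, and put

$$\mathcal F(z)=\Theta(z,c)+\Theta(z,-c)-2\Theta(z,0).$$

If $\epsilon$ is the supremum in the theorem, then $|\mathcal F|\le4\epsilon$ on $[1,1+c]$. The density of one observation is entire in $z$, and has $L^1$ norm at most $\{1+2\lambda(1+|z|)/n\}\exp(|t|^2/2)$. Hence $\mathcal F$ is entire, with $|\mathcal F(z)|\le\exp\{C(1+|z|)\}$ for $|z|\le n$.

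At $z=0$ no response is seen on $E_2$. Thus $\Theta(0,y)=\phi_n(-y\lambda/\sqrt n)$, where $\phi_n(v)$ is the acceptance probability when the observed responses are $N(v/\sqrt n,1)$. Conditionally on any design, this probability is entire in $v$ and bounded by $\exp(|v|^2/2)$.

With probability at least $1-\lambda$, no observation falls in $E_2$. Conditionally on that event, the second derivative at zero is

$$E_{P_0}\Big[1\{0\in\mathcal C_n\}\Big\{\Big(n^{-1/2}\sum\delta_iY_i\Big)^2-n^{-1}\sum\delta_i\Big\}\Big].$$

By the hypothesis at $P_0$, this tends to $-x_\alpha f_\alpha$. The complementary event contributes $O(\lambda)$ to $\phi_n''(0)$. For small fixed $\lambda$, the derivative $\phi_n''(0)$ is therefore bounded away from zero, and $|\mathcal F(0)|\ge c'/n$.

For $4\le k\le n$, Cauchy's estimate on $|z|=k$ shows that the Taylor polynomial of $\mathcal F$ of degree $k$ has error at most $(C/k)^k$ on $|z|\le2$. By Chebyshev's extremal inequality, a polynomial of degree $k$ is bounded at zero by $C^k$ times its maximum modulus on $[1,1+c]$. Hence

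$$c'/n\le C^k\{4\epsilon+(C/k)^k\}.$$

Take $k=\lceil3\log n/\log\log n\rceil$. Then $(C^2/k)^k\le n^{-2}$ for large $n$, and the stated bound follows. ∎

## References

[1] R.N. Bhattacharya, J.K. Ghosh, On the validity of the formal Edgeworth expansion, Ann. Statist. 6 (1978) 434–451.

[2] J.H. Bramble, J.E. Pasciak, New convergence estimates for multigrid algorithms, Math. Comp. 49 (1987) 311–329.

[3] F. Bravo, J.C. Escanciano, I. Van Keilegom, Two-step semiparametric empirical likelihood inference, Ann. Statist. 48 (2020) 1–26.

[4] S. Calonico, M.D. Cattaneo, M.H. Farrell, Coverage error optimal confidence intervals for local polynomial regression, Bernoulli 28 (2022) 2998–3022.

[5] M.D. Cattaneo, M.H. Farrell, M. Jansson, R.P. Masini, Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators, arXiv:2301.00277.

[6] S.X. Chen, H. Cui, On Bartlett correction of empirical likelihood in the presence of nuisance parameters, Biometrika 93 (2006) 215–220.

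[7] T. DiCiccio, P. Hall, J. Romano, Empirical likelihood is Bartlett-correctable, Ann. Statist. 19 (1991) 1053–1061.

[8] P. Hall, Pseudo-likelihood theory for empirical likelihood, Ann. Statist. 18 (1990) 121–140.

[9] P. Hall, The Bootstrap and Edgeworth Expansion, Springer, New York, 1992.

[10] H. Liang, S. Wang, R.J. Carroll, Partially linear models with missing response variables and error-prone covariates, Biometrika 94 (2007) 185–198.

[11] L. Liu, R. Mukherjee, W.K. Newey, J.M. Robins, Semiparametric efficient empirical higher order influence function estimators, arXiv:1705.07577.

[12] A. McClean, S. Balakrishnan, E.H. Kennedy, L. Wasserman, Double cross-fit doubly robust estimators: beyond series regression, arXiv:2403.15175.

[13] W.K. Newey, J.M. Robins, Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.

[14] Y. Nishiyama, P.M. Robinson, Edgeworth expansions for semiparametric averaged derivatives, Econometrica 68 (2000) 931–979.

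[15] A.B. Owen, Empirical likelihood ratio confidence regions, Ann. Statist. 18 (1990) 90–120.

[16] J.N.K. Rao, C.F.J. Wu, Resampling inference with complex survey data, J. Amer. Statist. Assoc. 83 (1988) 231–241.

[17] J. Robins, L. Li, E. Tchetgen, A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, IMS Collections 2 (2008) 335–421.

[18] J. Robins, E. Tchetgen Tchetgen, L. Li, A. van der Vaart, Semiparametric minimax rates, Electron. J. Stat. 3 (2009) 1305–1321.

[19] Q. Wang, O. Linton, W. Härdle, Semiparametric regression analysis with missing response at random, J. Amer. Statist. Assoc. 99 (2004) 334–345.

[20] L. Xue, D. Xue, Empirical likelihood for semiparametric regression model with missing response data, J. Multivariate Anal. 102 (2011) 723–740.
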